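# The Exact Regret Exponent of Strategically Robust Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategically risk-averse agent evaluates its policy against a pessimistic distortion of its opponents' play, but its data come from their actual play. We determine the cost of this mismatch for learning a Risk-Sensitive Quantal Response Equilibrium (RQRE) in linear Markov games with entropic policy risk $\tau$, rationality $\epsilon$, and a risk-neutral environment. Gonzales et al. (2026) state a $\sqrt K$ bound on exploitability regret over $K$ episodes. We show that, among bounds polynomial in the horizon $H$, the optimal power of $K$ is an explicit continuous function of $\tau H$ and $\log_K\epsilon$. For polylogarithmic rationality it is below $1/2$ exactly when $\tau H<\sqrt5+4\log\frac{1+\sqrt5}{2}\approx4.16$. Uniformly over rationality it exceeds $1/2$ exactly when $\tau H>\frac32+\log4\approx2.89$, and it tends to $2/3$ as $\tau H$ grows. The lower bound uses two players, two actions each, and a bounded number of states. Optimistic value iteration preceded by a tuned exploration phase matches it. Both bounds come from one sharp inequality between the distorted law of play, the actual law, and the law best suited to exploration.

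## 1 Introduction

Risk aversion toward other agents is a way to learn equilibria that tolerate changes in their behavior. The RQRE of Mazumdar et al. (2025) combines it with bounded rationality. Recent methods use this strategic risk on its own and treat environment noise neutrally (Zhang and Mazumdar, 2026; Qu et al., 2026).

Gonzales et al. (2026) study online learning of RQRE with linear function approximation. For their algorithm `RQRE-OVI` they state a regret bound of $\widetilde O(B\sqrt{Kd^3H^3})$ plus approximation errors, where $B$ is the range of the values. The leading term does not involve $\tau$, and it improves as the agents become more rational.

Policy risk has a feature that environment risk lacks. The rare events that an agent fears are actions of other agents, and in self-play the learner controls those actions. It can therefore make the feared events happen and collect data on them. Doing so takes the agents out of equilibrium, which exploitability regret penalizes. This raises the question we study:

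> *What is the best exploitability regret for learning an RQRE, as a function of risk aversion and rationality?*

We answer it up to a factor $K^{o(1)}$.

**Contributions.**

- **The minimax exponent.** If $\tau B=\theta$ and $\epsilon\approx K^\kappa$, the minimax regret is $K^{\alpha(\theta,\kappa)+o(1)}$ for the function $\alpha$ in (3) (Theorems 1 and 2, Corollary 1).
- **Thresholds.** The rate $\sqrt K$ can be improved for boundedly rational agents when $\theta<4.16$. It is unattainable for highly rational agents when $\theta>2.89$. Greater rationality never lowers the exponent (Corollary 2).
- **A polynomial bound at every level of risk aversion.** Regret $\min\{\sqrt{\epsilon K},K^{2/3}\}$ is attainable up to polynomial factors, with no coverage assumption and no factor exponential in $\tau H$.
- **A sharp change of measure.** We find the exact region of exponents for a three-measure Hölder inequality governing the distorted law (Propositions 1 and 2).

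Appendix A discusses related work.

## 2 Preliminaries

An episodic Markov game has $n$ players, horizon $H$, a countable state space $\mathcal X$, and a fixed initial state $x_1$. The action sets $\mathcal A_i$ have size at most $A$. The transition kernels are $\mathcal P_h$ and the rewards are $r_{i,h}\in[0,1]$. Logarithms are natural.

**Assumption 1 (Linear Markov game; Jin et al., 2020).** There is a known map $\phi$ from states and joint actions to the unit ball of $\mathbb R^d$ such that $\mathcal P_h(\cdot\mid x,a)=\langle\phi(x,a),\mathsf m_h(\cdot)\rangle$ and $r_{i,h}=\langle\phi,\vartheta_{i,h}\rangle$. Here $\||\mathsf m_h|(\mathcal X)\|\le\sqrt d$ and $\|\vartheta_{i,h}\|\le\sqrt d$.

Tabular games satisfy this with $d=|\mathcal X|\prod_i|\mathcal A_i|$.

### 2.1 Policy Risk and Bounded Rationality

Consider a player with payoff table $Q$ and mixed action $\mu$, whose opponents' joint action $b$ has law $\nu$. We extend $Q$ linearly to mixed actions. Following Gonzales et al. (2026, Section 3.1), the player's stage objective is

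$$G(Q;\mu,\nu)=-\frac1\tau\log\sum_b\nu(b)e^{-\tau Q(\mu,b)}+\frac1\epsilon\mathcal H(\mu)=\min_{\nu'}\Big\{Q(\mu,\nu')+\frac1\tau\mathrm{KL}(\nu'\|\nu)\Big\}+\frac1\epsilon\mathcal H(\mu),\tag{1}$$

where $\mathcal H$ is Shannon entropy. The minimizer is the *tilt* $\nu^Q(b)\propto\nu(b)e^{-\tau Q(\mu,b)}$. Thus $G$ is monotone in $Q$, and

$$G(Q';\mu,\nu)-G(Q;\mu,\nu)\le(Q'-Q)(\mu,\nu^Q).\tag{2}$$

A stage RQRE is a profile in which every player maximizes (1). One exists because $G$ is continuous and concave in $\mu$. We fix a deterministic rule `RQRE` that selects one for each tuple of tables. We assume neither uniqueness nor continuity of this selection.

For a Markov product policy $\pi$, set $V^\pi_{i,H+1}=0$ and

$$Q^\pi_{i,h}=r_{i,h}+\mathcal P_hV^\pi_{i,h+1},\qquad V^\pi_{i,h}(x)=G\big(Q^\pi_{i,h}(x,\cdot);\pi_{i,h}(x),\pi_{-i,h}(x)\big).$$

The best-response values $Q^\dagger_{i,h}$ and $V^\dagger_{i,h}$ against $\pi_{-i}$ follow the same recursion, with a maximum over player $i$'s mixed action. Values at step $h$ lie in $[0,B_h]$, where $B_h=(H-h+1)(1+\log A/\epsilon)$. We write $B=B_1$.

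**Regret Notion.** In episode $k$ a centralized learner chooses a Markov product policy $\pi^k$, executes it, and observes the trajectory and all rewards. Its exploitability regret is

$$\mathrm{reg}(K)=\sum_{k=1}^K\mathrm{Gap}(\pi^k),\qquad \mathrm{Gap}(\pi)=\max_i\big(V^\dagger_{i,1}-V^\pi_{i,1}\big)(x_1).$$

### 2.2 The Exponent

For $\theta>0$, let $t>0$ solve $2t+2\sinh t=\theta$, and put $\rho(\theta)=2\cosh t-2$. This function increases from $0$ to $\infty$. Define

$$\mathcal D(\theta)=\big\{(p,q):\ p,q\ge0,\ \ p+q\le1,\ \ (1-p)(1-p-q)\ge\rho(\theta)\,p\big\},$$

$$\alpha(\theta,\kappa)=\min_{(p,q)\in\mathcal D(\theta)}\frac{1-p+\kappa\,(2p+2q-1)_+}{1+q}.\tag{3}$$

A pair in $\mathcal D(\theta)$ is *strictly admissible* if $p=0$ or the last defining inequality is strict. Such pairs are dense in $\mathcal D(\theta)$, since one can decrease $p$ slightly.

## 3 Optimistic Value Iteration with a Warm Start

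Algorithm 1 first explores without regard to rewards and then runs a version of `RQRE-OVI`. It uses the bonus scale $\beta=c_0B\sqrt{(d^2+nd)\log(2ndBK)}$, for a large absolute constant $c_0$.

> **Algorithm 1** (Warm-started `RQRE-OVI`). Input: an exploration level $R\ge1$.
>
> **Phase 1.** Put $J=1+\lfloor\log_2R\rfloor$. For each step $h$, run the procedure of Lemma 3 on the MDP of joint actions, with tolerances $\gamma_j^2=2^{j-J}$ and confidence $1/(HK)$.
>
> **Phase 2.** In each remaining episode $k$, set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$ and all players $i$:
> 1. Set $\Lambda_h^k=I+\sum_{l<k}\phi_h^l(\phi_h^l)^\top$ and $w_{i,h}=(\Lambda^k_h)^{-1}\sum_{l<k}\phi_h^l\big(r^l_{i,h}+\widehat V_{i,h+1}(x^l_{h+1})\big)$, using the data of both phases.
> 2. Round the entries of $w_{i,h}$ and $(\Lambda^k_h)^{-1/2}$ to the nearest multiples of $1/(d\sqrt K)$. Call the results $\bar w_{i,h}$ and $\bar\Gamma_h$.
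> 3. Let $\widehat Q_{i,h}=\langle\bar w_{i,h},\phi\rangle+4\beta\|\bar\Gamma_h\phi\|$, clipped to $[0,1+B_{h+1}]$.
> 4. Set $\pi^k_h(x)=\texttt{RQRE}\big(\widehat Q_{1,h}(x,\cdot),\dots,\widehat Q_{n,h}(x,\cdot)\big)$ and $\widehat V_{i,h}(x)=G\big(\widehat Q_{i,h}(x,\cdot);\pi^k_{i,h}(x),\pi^k_{-i,h}(x)\big)$.
>
> Then execute $\pi^k$.

**Theorem 1 (Regret upper bound).** Suppose Assumption 1 holds, $\epsilon\ge1$, and $\tau B\le\theta$. Let $(p,q)\in\mathcal D(\theta)$ be strictly admissible, and run Algorithm 1 with
$$R=\big(K^{1-p}\,\epsilon^{(2p+2q-1)_+}\big)^{1/(1+q)}.$$
Then
$$\mathbb E\,\mathrm{reg}(K)\le C_{p,q,\theta}\,(1+\theta)^2\,\mathrm{poly}(n,d,B,\log K)\cdot R,$$
where the polynomial is universal and $C_{0,q,\theta}=1$. If $q=0$, Phase 1 can be omitted.

**Theorem 2 (Regret lower bound).** For all $\theta,\eta>0$ and $\kappa\ge0$ there is a constant $C$ with the following property. Let
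$$K\ge2,\qquad H\ge C\log K,\qquad \tau H\ge\theta,\qquad \epsilon\ge C\tau K^\kappa .$$
Then there are two tabular games, each with two players, two actions per player and at most $C$ states, such that every learner satisfies
$$\mathbb E\,\mathrm{reg}(K)\ge\frac{K^{\alpha(\theta,\kappa)-\eta}}{C\tau}$$
in at least one of them. The games differ only in the transitions from one state at one step.

The proofs are in Appendices C and D. The lower bound must handle learners that leave equilibrium only at rarely visited states. A player is neutral toward her own randomization, so she attaches little weight to states that her own play makes rare. A deviation there would cost almost nothing. Our games prevent this by repeatedly choosing at random which player moves and which bears the risk, and then merging the two histories. Both players then overweight the same rare states.

### 3.1 The Exponent in terms of Rationality and Risk Preferences

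**Corollary 1 (Minimax regret).** Fix $\theta>0$ and $\kappa\ge0$. Over linear Markov games with $n,d,H,A\le\log^2K$, $\tau B\le\theta$ and $1\le\epsilon\le K^\kappa\log K$, the minimax expected regret is $K^{\alpha(\theta,\kappa)+o(1)}$.

At the largest allowed $\epsilon$ we have $B/H\to1$, so $\theta$ can be read as $\tau H$.

**Corollary 2 (Closed forms).** Let $\varphi=(1+\sqrt5)/2$, and let $t$ and $\rho=\rho(\theta)$ be as in Section 2.2.

a. For polylogarithmic rationality,
$$\alpha(\theta,0)=\begin{cases}1-e^{-t},&\theta\le1+2\log\varphi,\\[2pt] \dfrac{4\rho}{\rho^2+6\rho+1},&1+2\log\varphi\le\theta\le\sqrt5+4\log\varphi,\\[6pt] 1/2,&\theta\ge\sqrt5+4\log\varphi.\end{cases}$$

b. For $\kappa\ge1/2$,
$$\alpha(\theta,\kappa)=\begin{cases}1/2,&\theta\le\frac32+\log4,\\[2pt] \dfrac{4\rho}{6\rho+1},&\theta\ge\frac32+\log4.\end{cases}$$

c. For every $\kappa$, $\ \lim_{\theta\to\infty}\alpha(\theta,\kappa)=\min\{\frac{1+\kappa}2,\frac23\}$.

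| $\theta$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\kappa=0$ | 0.22 | 0.39 | 0.48 | 0.50 | 0.50 | 1/2 |
| $\kappa\ge1/2$ | 0.50 | 0.50 | 0.51 | 0.60 | 0.64 | 2/3 |

In the first case of (a) and of (b), the optimum has $q=0$, so optimism alone attains the exponent. The pairs $(0,1)$ and $(0,\frac12)$ are admissible for every $\theta$. They give regret $\mathrm{poly}(n,d,B,\tau,\log K)\min\{\sqrt{\epsilon K},K^{2/3}\}$, and part (c) shows that these powers are optimal for fixed $\tau$.

**Remark 1 (The bound of Gonzales et al.).** Their Theorem 2 has three approximation errors. Two vanish when the stage problems are solved and evaluated exactly. They set the third, $\varepsilon_{\sf env}$, to zero when the environment operator is an expectation (their Appendix B.5). With that convention and trajectory feedback, Theorem 2 above shows that no algorithm satisfies their bound for all $\epsilon$ once $\tau H>\frac32+\log4$. If $\varepsilon_{\sf env}=0$ instead denotes an oracle for exact conditional expectations, the feedback is stronger and our lower bound does not apply.

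**Remark 2 (The horizon must grow).** A tilt changes probabilities by a factor of at most $e^{\theta}$ per step. Proposition 1 below therefore holds for all $p+q\le1$ with the constant $e^{\theta H}$. So $\alpha$ describes bounds that are polynomial in $H$, and the condition $H\gtrsim\log K$ in Theorem 2 cannot be dropped.

## 4 How Far Policy Risk Can Shift the Distribution of Play

Fix a policy $\pi$ and a player $i$. Let $\widetilde{\mathbb E}_i$ denote expectation when player $i$ follows $\pi_i$ and the opponents follow the tilt of $\pi_{-i}$ given by $Q^\pi_i$. Exploitability is controlled by errors under $\widetilde{\mathbb E}_i$. Equilibrium play supplies data under $\mathbb E_\pi$, and exploration can supply data under any joint policy $\sigma$. The next result compares all three.

**Proposition 1 (Three-measure inequality).** Let $\tau B\le\theta$, and let $(p,q)\in\mathcal D(\theta)$ be strictly admissible. For every step $h$ and every bounded $\psi=\psi(x_h,a_h)\ge0$,
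$$\widetilde{\mathbb E}_i\big[\psi^{p+q}\big]\le C_{p,q,\theta}\,\big(\mathbb E_\pi\psi\big)^p\,\big(\sup_\sigma\mathbb E_\sigma\psi\big)^q .$$
The constant does not depend on the game, the policy or the horizon. It equals $1$ when $p=0$.

To state the converse, we abstract the evolution of $\tau$ times a player's value.

**Definition 1 (Trees and gadgets).** A *value tree* is a finite rooted tree with labels in $(0,\theta)$. An internal node with label $v$ has one of two types.

- A *chance node* has positive probabilities on its children, under which their mean label is $v$.
- A *strategic node* has two children, labelled $v_\pm=v+\log(1\pm\xi)$ for some $\xi\in(0,1)$.

At strategic nodes, the actual law $P$ uses the probabilities $(1\pm\xi)/2$, and the tilted law $\widetilde P$ uses $1/2$. For a function $\chi$ on the leaves, $M(\chi)$ is its largest expectation over all choices at strategic nodes. For a set $E$ of leaves, $M(E)=M(\mathbf 1_E)$.

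A *gadget* is a value tree with root label $\theta/2$, together with a nonempty set $E$ of leaves labelled $\theta/2$, called *exits*.

At a strategic node, $v$ is the entropic value of $v_\pm$ under $P$ with unit risk aversion, and $\widetilde P$ is the corresponding tilt.

**Proposition 2 (Sharpness).** If $p,q\ge0$, $p+q\le1$ and $(p,q)\notin\mathcal D(\theta)$, then some gadget satisfies $\widetilde P(E)>P(E)^pM(E)^q$.

Both proofs are in Appendix B. They reduce to whether a positive function on $[0,\theta]$ can satisfy two concavity conditions, one for each type of node. The longest interval on which this is possible is the lifetime of a Riccati-type differential equation, which equals $2t+2\sinh t$.

## 5 Conclusion

Strategic risk aversion changes the power of $K$ in exploitability regret, and (3) gives that power exactly. The power stays below $2/3$ because the learner controls the randomness that the agents fear. Our results are statistical: Algorithm 1 calls an exact stage solver, and we have not optimized the polynomial factors. The exponents for non-entropic policy risk remain open.

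## A Extended Discussion & Related Work

**Learning RQRE.** Mazumdar et al. (2025) give a sample bound with a generative model. Zhang and Mazumdar (2026) and Qu et al. (2026) develop actor-critic and policy-optimization methods, and Horwitz et al. (2026) treat preference games. The closest work is Gonzales et al. (2026), which extends Cisneros-Velarde and Koyejo (2023). We take the objective, the regret notion and the form of Phase 2 from it. We know of no earlier regret lower bound that isolates the effect of policy risk.

**Regularization.** Without risk aversion, KL regularization permits logarithmic regret with polynomial constants, both in MDPs (Zhao et al., 2025) and in zero-sum games (Nayak et al., 2025). Lemma 5 adapts their idea of combining optimism with a second-order bound. Theorem 2 shows that any fixed $\tau H>0$ rules out such guarantees in our protocol. Nayak et al. collect data with policies other than the one charged, whereas here the executed policy is charged.

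**Environment risk and robustness.** Entropic environment risk forces factors exponential in $\tau H$ (Fei et al., 2020). Lu et al. (2024) show that online robust learning can be impossible. He et al. (2025) obtain bounds in terms of a ratio of worst-case to nominal visitation, and Ghosh et al. (2026) use a decoupling coefficient for games. Proposition 1 plays the role of such a condition, but it holds automatically. Its third measure appears because opponents' actions can be chosen by the learner.

**Techniques.** Paying for information produces $K^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al., 2006). Appendix B uses the special-function method of Burkholder (1984). Its case $q=0$ is akin to reverse Hölder inequalities for exponential martingales (Kazamaki, 1994; see also Stolyarov et al., 2023). Rounding parameters before solving the stage game is due to Xie et al. (2020). Forcing randomization with a side game of matching pennies is familiar from Daskalakis et al. (2009).

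## B Proofs for the Change of Measure

Suppose $p>0$, $q\ge0$ and $z:=1-p-q>0$. Define
$$\Psi(u)=\max\Big\{\frac{u^2}{z},\ \frac{(u-1)(u-p)}{1-p}\Big\}.$$
This function is continuous, bounded away from zero, and of quadratic growth.

**Lemma 1.** The number $\Theta=\int_{\mathbb R}du/\Psi(u)$ satisfies $\rho(\Theta)=(1-p)z/p$.

*Proof.* Write $(1-p)z/p=4\sinh^2(t/2)=2\cosh t-2$. The substitution $1/u=\big(1+p+(1-p)\omega\big)/(2p)$ gives
$$\Theta=\int_{\mathbb R}\frac{2\,d\omega}{\max\{\sinh^{-2}(t/2),\ \omega^2-1\}}.$$
The two terms cross at $|\omega|=\omega_0:=\coth(t/2)$. The inner region contributes $4\omega_0\sinh^2(t/2)=2\sinh t$. The outer region contributes $2\log\frac{\omega_0+1}{\omega_0-1}=2t$. ∎

### B.1 Proof of Proposition 1

If $p=0$, apply Jensen's inequality and note that $\widetilde{\mathbb E}_i$ is the expectation under a joint policy. Now let $p>0$. Then $z>0$, and $\Theta>\theta$ by Lemma 1.

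**Step 1: A doubly concave function.** Since $\Theta>\theta$, the equation $u'=-\Psi(u)$ has a solution on $[0,\theta]$. Put $f(v)=\exp\int_0^vu$.

We have $(f^{1/z})''=z^{-1}f^{1/z}(u'+u^2/z)\le0$, so $f^{1/z}$ is concave in $v$.

The function $g=(e^{-v}f)^{1/(1-p)}$ satisfies
$$g''+g'=\frac{g}{1-p}\Big(u'+\frac{(u-1)(u-p)}{1-p}\Big)\le0,$$
so $g$ is concave as a function of $e^{-v}$.

**Step 2: Half-steps.** Split each step of the game in two. First the opponents' action $b$ is drawn. Then player $i$'s action and the next state are drawn.

Label each history by $v=\tau\cdot(\text{past rewards and entropy bonuses}+\text{value to go})$. At the start of step $l$ the value to go is $V^\pi_{i,l}(x_l)$. Once $b$ is drawn it is $Q^\pi_{i,l}(x_l,\pi_{i,l},b)+\mathcal H(\pi_{i,l})/\epsilon$. All labels lie in $[0,\theta]$.

Let primes denote quantities after a half-step, and let $\mathbb E$ be conditional expectation under $\pi$. In the first half-step, $\mathbb Ee^{-v'}=e^{-v}$ and the tilted law has density $e^{v-v'}$. In the second, the two laws agree and $\mathbb Ev'=v$.

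Let $Y$ be the conditional expectation of $\psi$ under $\pi$. Define $M$ backward from $\psi$, maximizing over $b$ in first half-steps and averaging in second half-steps. Initially $M\le\sup_\sigma\mathbb E_\sigma\psi$. After step $h$ we have $Y=M=\psi$.

**Step 3: A supermartingale.** In a first half-step $M'\le M$. Hölder's inequality and the concavity of $g$ give
$$\mathbb E\big[e^{v-v'}f(v')Y'^pM'^q\big]\le e^v\big(\mathbb Eg(v')\big)^{1-p}Y^pM^q\le f(v)Y^pM^q .$$
In a second half-step, Hölder's inequality with weights $z,p,q$ gives
$$\mathbb E\big[f(v')Y'^pM'^q\big]\le\big(\mathbb Ef(v')^{1/z}\big)^zY^pM^q\le f(v)Y^pM^q .$$
So $f(v)Y^pM^q$ is a supermartingale under the tilted law. The claim follows with $C_{p,q,\theta}=\max f/\min f$. ∎

### B.2 Proof of Proposition 2

Necessarily $p>0$. If $p+q=1$, replace $(p,q)$ by $(p/2,\ q+p/2-z)$ for a small $z>0$. The new pair is still outside $\mathcal D(\theta)$. Since $P(E)\le M(E)\le1$, the claim for the new pair implies the claim for the old one. We may therefore assume $z>0$, and then $\Theta<\theta$ by Lemma 1.

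Choose an open interval $I$ centered at $\theta/2$ with $\Theta<|I|<\theta$. For $v\in I$ define
$$F(v)=\sup\ \mathbb E_{\widetilde P}[\psi^p\chi^q]\in[1,\infty].$$
The supremum is over value trees with root label $v$ and all labels in $I$, and over positive leaf functions with $\mathbb E_P\psi\le1$ and $M(\chi)\le1$.

**Step 1: Two inequalities for $F$.** Define
$$\mathcal T_1F(v)=\Big(\tfrac12\sum_\pm F(v\pm\xi)^{1/z}\Big)^z,\qquad \mathcal T_2F(v)=\Big(\sum_\pm\frac{1\pm\xi}2\Big(\frac{F(v+\log(1\pm\xi))}{1\pm\xi}\Big)^{\frac1{1-p}}\Big)^{1-p}.$$
Both operators are monotone and positively homogeneous. We claim that $F\ge\mathcal T_1F$ and $F\ge\mathcal T_2F$ whenever the arguments lie in $I$. To see this, join two trees with objective values $F_\pm$ at a new root.

- For a fair chance root, multiply both $\psi$ and $\chi$ on the subtrees by $c_\pm\propto F_\pm^{1/z}$, normalized so that $\frac12\sum c_\pm=1$.
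- For a strategic root, leave $\chi$ unchanged. Multiply $\psi$ by $c_\pm\propto(F_\pm/(1\pm\xi))^{1/(1-p)}$, normalized so that $\sum\frac{1\pm\xi}2c_\pm=1$.

In both cases the constraints are preserved, and the new objective is the displayed expression evaluated at $F_\pm$.

**Step 2: $F$ is infinite.** Put $c=\Theta/|I|<1$. Let $u:I\to\mathbb R$ be the decreasing bijection solving $u'=-c\Psi(u)$, and let $f_0(v)=\exp\int_{\theta/2}^vu$. Then
$$\log f_0(v)=-\int_{u(\theta/2)}^{u(v)}\frac{w\,dw}{c\,\Psi(w)},$$
so $f_0\to0$ at both ends of $I$. Since $f_0$ is $C^2$, Taylor expansion gives, uniformly on compact subsets of $I$,
$$\frac{\mathcal T_1f_0}{f_0}=1+\frac{\xi^2}2\Big(u'+\frac{u^2}z\Big)+o(\xi^2),\qquad\frac{\mathcal T_2f_0}{f_0}=1+\frac{\xi^2}2\Big(u'+\frac{(u-1)(u-p)}{1-p}\Big)+o(\xi^2).$$
The larger of the two brackets equals $(1-c)\Psi(u)$, which is bounded away from zero.

Suppose $\lambda:=\sup f_0/F$ is positive. It is finite because $F\ge1$. On the compact set $\{f_0\ge\lambda/2\}$, there are $\xi,\delta>0$ such that $\max_j\mathcal T_jf_0\ge(1+\delta)f_0$. On that set,
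$$\lambda F\ge\max_j\mathcal T_j(\lambda F)\ge\max_j\mathcal T_jf_0\ge(1+\delta)f_0 .$$
Off that set, $f_0/F<\lambda/2$. Hence $\sup f_0/F<\lambda$, a contradiction. So $F\equiv\infty$.

**Step 3: From functions to an event.** Put $c_I=1-|I|/\theta$. Take a tree with root $\theta/2$ and objective value at least $2/c_I$. Turn each leaf $v$ into a chance node. With probability $c_I$ it leads to an exit labelled $\theta/2$. Otherwise it leads to a leaf labelled $\theta/2+(v-\theta/2)/(1-c_I)\in(0,\theta)$.

Let the exits inherit $\psi$ and $\chi$, and set both functions to zero on the other leaves. Then $\mathbb E_P\psi\le1$, $M(\chi)\le1$ and $\mathbb E_{\widetilde P}[\psi^p\chi^q]\ge2$.

*Stack* $k$ copies of this gadget, by attaching a copy at every exit of the previous level, and multiply $\psi$ and $\chi$ along paths. The constraints still hold, and the objective is at least $2^k$. The pair $(\psi,\chi)$ depends only on how often each original exit was used, so it takes polynomially many values in $k$. For large $k$, some level set $E$ of exits, with values $(\psi_0,\chi_0)$, therefore has $\widetilde P(E)\psi_0^p\chi_0^q>1$. The constraints give $P(E)\le1/\psi_0$ and $M(E)\le1/\chi_0$, which proves the claim. ∎

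## C Regret Upper Bound

### C.1 Proof Roadmap

We decompose exploitability into local gaps (Lemma 2). We then bound these by a power of the bonus under the tilted law (Lemmas 4 and 5). Proposition 1 splits the resulting expectation into two factors. The elliptical potential lemma controls one, and Phase 1 controls the other (Lemma 3).

### C.2 Technical Lemmas

Define the local gap
$$\mathrm{loc}_{i,h}(x)=V^\dagger_{i,h}(x)-G\big(Q^\dagger_{i,h}(x,\cdot);\pi_{i,h}(x),\pi_{-i,h}(x)\big)\ge0 .$$
Define $\mathbb E^\dagger_i$ in the same way as $\widetilde{\mathbb E}_i$, but with the tilts given by $Q_i^\dagger$.

**Lemma 2 (Gap decomposition).** For every $\pi$ and $i$,
$$\mathbb E_i^\dagger\sum_h\mathrm{loc}_{i,h}(x_h)\ \le\ (V^\dagger_{i,1}-V^\pi_{i,1})(x_1)\ \le\ \widetilde{\mathbb E}_i\sum_h\mathrm{loc}_{i,h}(x_h).$$

*Proof.* At each state, $V^\dagger-V^\pi=\mathrm{loc}+G(Q^\dagger;\mu,\nu)-G(Q^\pi;\mu,\nu)$, where $(\mu,\nu)$ are the mixed actions of $\pi$. By (2), the last difference lies between $(Q^\dagger-Q^\pi)(\mu,\nu^{Q^\dagger})$ and $(Q^\dagger-Q^\pi)(\mu,\nu^{Q^\pi})$. Now use $Q_h^\dagger-Q_h^\pi=\mathcal P_h(V_{h+1}^\dagger-V^\pi_{h+1})$ and unroll. ∎

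**Lemma 3 (`CoverTraj`; Wagenmaker et al., 2022, Section 5).** Consider a linear MDP, a step $h$, an integer $J$, tolerances $\gamma_1,\dots,\gamma_J\in(0,1]$, and a confidence $\delta$. There is a procedure that uses at most
$$\mathrm{poly}\big(d,H,J,\log\tfrac1\delta,\max_j\log\tfrac1{\gamma_j}\big)\cdot\sum_j2^j/\gamma_j^2$$
episodes. It returns sets $\mathcal Y_1,\dots,\mathcal Y_J$ of features and matrices $\Lambda_{(j)}=I+\sum\phi\phi^\top$, each sum being over part of its step-$h$ data. With probability at least $1-\delta$:

- $\phi^\top\Lambda_{(j)}^{-1}\phi\le\gamma_j^2$ for all $\phi\in\mathcal Y_j$;
- every policy visits $\mathcal Y_j$ at step $h$ with probability at most $2^{1-j}$;
- every policy visits the complement of $\bigcup_j\mathcal Y_j$ at step $h$ with probability at most $2^{-J}$.

This procedure fits our protocol. Any Markov policy over joint actions can be executed by first drawing a deterministic one, and deterministic policies are product policies.

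Write $\psi_h^k=\phi^\top(\Lambda^k_h)^{-1}\phi\in[0,1]$. In Phase 2 we have $\Lambda_h^k\succeq\Lambda_{(j)}$. Hence, with probability at least $1-1/K$, for all $h$ and all episodes of Phase 2,
$$\sup_\sigma\mathbb E_\sigma\psi_h^k\le\sum_{j\le J}2^{1-j}2^{j-J}+2^{-J}\le\frac{2J+1}R.\tag{4}$$

**Lemma 4 (Optimism).** With probability at least $1-1/K$, throughout Phase 2,
$$0\le\widehat Q_{i,h}-r_{i,h}-\mathcal P_h\widehat V_{i,h+1}\le8\beta\sqrt{\psi^k_h}.$$
On this event $\widehat Q_{i,h}\ge Q^\dagger_{i,h}\ge Q^{\pi^k}_{i,h}$, where the best response is against $\pi^k_{-i}$.

*Proof.* The function $\widehat V_{i,h+1}$ is determined by the rounded parameters at step $h+1$. Since $\|w_{i,h+1}\|\le KB$, it belongs to a fixed set of $(2dBK)^{O(nd+d^2)}$ functions.

Fix $V$ in this set, and put $\eta_l=V(x^l_{h+1})-\mathcal P_hV(x_h^l,a_h^l)$. The self-normalized inequality (Abbasi-Yadkori et al., 2011, Theorem 1) states that, with probability at least $1-\delta$, for all $k\le K$,
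$$\Big\|\sum_{l<k}\phi_h^l\eta_l\Big\|^2_{(\Lambda_h^k)^{-1}}\le B^2\big(d\log(1+K)+2\log(1/\delta)\big).$$
Also, $r_{i,h}+\mathcal P_hV$ is linear in $\phi$, with a coefficient vector of norm at most $B\sqrt d$. A union bound over $V$, $i$ and $h$ therefore gives
$$|\langle w_{i,h},\phi\rangle-r_{i,h}-\mathcal P_h\widehat V_{i,h+1}|\le\beta\sqrt{\psi_h^k}.$$

Since $\Lambda_h^k\preceq KI$, rounding changes each of $\langle w_{i,h},\phi\rangle$ and $\|(\Lambda_h^k)^{-1/2}\phi\|$ by at most $\|\phi\|/(2\sqrt K)\le\frac12\sqrt{\psi_h^k}$. The unclipped error thus lies between $(\beta-\frac12)\sqrt{\psi_h^k}$ and $(7\beta+\frac12)\sqrt{\psi_h^k}$. The clipping interval contains the target, so the first claim follows.

The second claim follows by backward induction, because $G$ is monotone and $\pi^k_{i,h}$ maximizes $G(\widehat Q_{i,h};\cdot,\pi^k_{-i,h})$. ∎

**Lemma 5 (Local gap).** Let $0\le Q^\pi\le Q^\dagger\le\widehat Q\le B$ be payoff tables, and let $\mu$ maximize $G(\widehat Q;\cdot,\nu)$. Put $\Delta=\widehat Q-Q^\pi$, and let $\tilde\nu$ be the tilt for $Q^\pi$ at $\mu$. For every $s\in[1,2]$,
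$$\max_{\mu'}G(Q^\dagger;\mu',\nu)-G(Q^\dagger;\mu,\nu)\le\epsilon^{s-1}(1+4\tau B)^2\,\mathbb E_{\mu\times\tilde\nu}\Delta^s .$$

*Proof.* Let $\hat\nu$ and $\nu^\dagger$ be the tilts for $\widehat Q$ and $Q^\dagger$ at $\mu$. We have $\hat\nu(b)\ge\tilde\nu(b)e^{-\tau\Delta(\mu,b)}\ge\tilde\nu(b)(1-\tau\Delta(\mu,b))$, and the same bound holds for $\nu^\dagger$. So both tilts are within total variation distance $\tau\Delta(\mu,\tilde\nu)$ of $\tilde\nu$.

Put $c=2\tau B\,\Delta(\mu,\tilde\nu)$ and $y(a)=c+\widehat Q(a,\hat\nu)-Q^\dagger(a,\nu^\dagger)$. Then
$$0\le y(a)\le\Delta(a,\tilde\nu)+2c .$$

Optimality of $\mu$ means that $\mu(a)\propto e^{\epsilon\widehat Q(a,\hat\nu)}$. Use $\nu^\dagger$ as a candidate in the minimum in (1). For every $\mu'$ this gives
$$G(Q^\dagger;\mu',\nu)-G(Q^\dagger;\mu,\nu)\le\langle\mu-\mu',y\rangle-\frac1\epsilon\mathrm{KL}(\mu'\|\mu)\le\mathbb E_\mu y+\frac1\epsilon\log\mathbb E_\mu e^{-\epsilon y}.$$
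We have $\log w\le w-1$, and $e^{-w}-1+w\le w^s$ for $w\ge0$. So the right side is at most $\epsilon^{s-1}\mathbb E_\mu y^s$. Finally, $\|y\|_{L^s(\mu)}\le(1+4\tau B)\|\Delta\|_{L^s(\mu\times\tilde\nu)}$ by the inequalities of Minkowski and Jensen. ∎

### C.3 Proof of Theorem 1

Every gap is at most $B$, so we may assume $R\le K$. By Lemma 3, Phase 1 costs $\mathrm{poly}(d,B,\log K)\,R$. The failure events of (4) and Lemma 4 contribute at most $2B$ in expectation.

Outside these events, fix an episode $k$ of Phase 2 and a player $i$. Let $s=\max\{1,2p+2q\}$. Lemma 4 and (2) give
$$(\widehat Q_{i,h}-Q^{\pi^k}_{i,h})(x_h,a_h)\le8\beta\,\widetilde{\mathbb E}_i\Big[\sum_{l\ge h}\sqrt{\psi_l^k}\ \Big|\ x_h,a_h\Big].$$
Combine this with Lemmas 2 and 5, Jensen's inequality, and the bound $\psi^{s/2}\le\psi^{p+q}$ on $[0,1]$. We obtain
$$(V^\dagger_{i,1}-V_{i,1}^{\pi^k})(x_1)\le64\beta^2H^2(1+4\theta)^2\epsilon^{s-1}\sum_h\widetilde{\mathbb E}_i\big[(\psi_h^k)^{p+q}\big].$$

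By Proposition 1 and (4), each summand is at most $C_{p,q,\theta}(\mathbb E_{\pi^k}\psi_h^k)^p\big((2J+1)/R\big)^q$. This bound does not depend on $i$, and it does not use (4) when $q=0$.

The elliptical potential lemma gives $\sum_k\psi_h^k(x_h^k,a_h^k)\le2d\log(1+K)$ on every sample path. By Jensen's inequality,
$$\mathbb E\sum_k(\mathbb E_{\pi^k}\psi^k_h)^p\le K^{1-p}\big(2d\log(1+K)\big)^p .$$
Since $\epsilon^{s-1}K^{1-p}R^{-q}=R$, the theorem follows. ∎

## D Regret Lower Bound

### D.1 Proof Roadmap

We place a two-armed decision at the end of a chain of gadgets. The learner can leave the better arm unidentified, wait for equilibrium play to reach the decision, or force play toward it. Lemma 6 finds a gadget for which all three options cost about $K^\alpha$. Lemmas 7 and 8 show that no other policy is cheaper. A two-point testing argument completes the proof.

### D.2 Choosing the Gadget

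The *signature* of a gadget is $\gamma=(-\log\widetilde P(E),-\log P(E),-\log M(E))$. For $D\ge0$, put $\bar D=\max\{D,2D-\kappa\}$ and
$$\Phi(\gamma,D)=\big(1-\gamma_1-\bar D,\quad\gamma_2-\gamma_1+2D-\bar D,\quad\gamma_3+2D\big).$$
The coordinates of $\Phi$ will be the regret exponents of the three options, when the arms differ by about $K^{-D}$.

**Lemma 6 (Duality).** For every $\eta>0$ there are a gadget with signature $\gamma$ and numbers $r,D\ge0$ such that $\min_j\Phi_j(r\gamma,D)\ge\alpha(\theta,\kappa)-\eta/2$.

*Proof.* Signatures add under stacking. Hence the closure $\mathcal K$ of their nonnegative multiples is a convex cone. It contains $(1,1,1)$: take a chance root with two children labelled $\theta/2$, one of which is an exit.

Let $\alpha'\le1$ be the supremum of $\min_j\Phi_j$ over $\mathcal K\times[0,\infty)$. It suffices to show that $\alpha'\ge\alpha$.

Each $\Phi_j$ is concave. So the vectors dominated by some value of $\Phi$ form a convex set, which is disjoint from $(\alpha',\infty)^3$. Separating the two sets gives a probability vector $w$ with $\langle w,\Phi\rangle\le\alpha'$ everywhere.

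Because $\mathcal K$ is a cone, this forces $w_2\gamma_2+w_3\gamma_3\le(w_1+w_2)\gamma_1$ on $\mathcal K$. Taking $\gamma=(1,1,1)$ shows that $w_3\le w_1$. We can therefore write $w=(1-p,p,q)/(1+q)$ with $p,q\ge0$ and $p+q\le1$. The inequality then says that every gadget has $\widetilde P(E)\le P(E)^pM(E)^q$. By Proposition 2, $(p,q)\in\mathcal D(\theta)$.

Finally, $\Phi(0,0)=(1,0,0)$ and $\Phi(0,\kappa)=(1-\kappa,\kappa,2\kappa)$. Evaluating $\langle w,\Phi\rangle$ at these two points gives
$$\alpha'\ge\frac{1-p+\kappa(2p+2q-1)_+}{1+q}\ge\alpha(\theta,\kappa).\qquad∎$$

### D.3 The Two Games

Take the gadget of Lemma 6. Pad it with one-child chance nodes so that all exits have the same depth $L_0\ge1$. Let $T$ be its $\ell$-fold stack, and put
$$L=\ell L_0,\qquad\zeta=L^{-3},\qquad m=\lfloor r\log K/\ell\rfloor,\qquad\Delta=K^{-D}/4 .$$
Here $\ell$ is a large constant, independent of $K$. In particular we require $r\log(4L^6)/\ell\le\eta/2$.

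Both players have actions $\pm1$. To *stop with payoffs* $(v_1,v_2)$ means to enter an absorbing state. That state pays player $i$ the reward $v_i/(\tau(H-H_0))$ at every step after $H_0:=m(L+2)+1$. There are no other rewards. All payoffs below lie in a fixed finite subset of $[0,\theta)$. So the rewards lie in $[0,1]$ once $H\ge C\log K$ and $\tau H\ge\theta$.

The game consists of $m$ *blocks*, followed by a decision state $x_\star$. Each block begins at a hub. There, a fair coin makes one player the *watcher* and the other the *mover*, and play enters the corresponding copy of $T$.

- **Chance nodes** use the probabilities of $T$, whatever the actions.
- **At a strategic node** the watcher plays $a$ and the mover plays $b$. Play moves to child $b$ with probability $1-2\zeta$, and to child $-b$ with probability $\zeta$. With the remaining probability $\zeta$ it stops, paying $\frac\theta2+\frac\theta4ab$ to the watcher and $\frac\theta2-\frac\theta4ab$ to the mover.
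- **At a non-exit leaf** with label $v$, play stops. The watcher gets $v$ and the mover gets $\theta/2$.
- **At an exit** of either copy, play continues with probability $\zeta^2$ to the next hub, or to $x_\star$ after the last block. Otherwise it stops, paying $\theta/2$ to both players.

At $x_\star$, a sign $Z$ is drawn with $\Pr(Z=1)=\frac12+\omega\Delta$, and play stops. Player 1 gets $\theta/2$ if her action equals $Z$, and $0$ otherwise. Player 2 gets $0$. The two games correspond to $\omega=\pm1$.

The step number determines the current block, so all blocks can share their states. The number of states is therefore independent of $K$.

**Normalization.** From now on we multiply values and local gaps by $\tau$, and subtract from each value the largest possible remaining entropy bonus. The stage objective becomes
$$-\log\sum_b\nu(b)e^{-Q(\mu,b)}-\lambda\,\mathrm{KL}(\mu\|\mathrm{unif}),\qquad\lambda=\tau/\epsilon .$$
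For large $C$ we have $\lambda\le\zeta^2K^{-\kappa}$. All best-response values lie in $[0,\theta]$. On entry to an absorbing state, they equal its payoffs.

By symmetry, the best-response values at $x_\star$ do not depend on $\omega$. Hence, for a fixed $\pi$, the tilts and local gaps at all earlier states are the same in both games.

### D.4 Technical Lemmas

Fix a policy $\pi$. Call a block *rigid* if both players' local gaps are at most $\zeta^2$ at every strategic node of both copies. To *pass* a block is to go from its hub to the next hub, or to $x_\star$. Put $\Gamma=\ell\gamma_1+\log(4L^6)$.

**Lemma 7 (Passing a block).** For large $\ell$, the following hold, whatever $\pi$ does in the other blocks.

a. Under $\pi$, any block is passed with probability at most $e^{-\ell\gamma_3}$.

b. Under $\pi$, a rigid block is passed with probability at most $e^{-\ell\gamma_2}$.

c. For each player $i$, under $\mathbb E^\dagger_i$ a rigid block is passed with probability at least $e^{-\Gamma}$.

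*Proof.* Part (a) follows from the definition of $M$.

For (b) and (c), let $O(\cdot)$ hide constants that depend only on $\theta$. Fix one copy of $T$. At a node with label $v$, let $U$ and $W$ be the best-response values of the watcher and the mover. We prove by backward induction that
$$|U-v|=O(L\zeta),\qquad|W-\theta/2|=O(L\zeta^2).\tag{5}$$
At leaves, both errors are at most $\theta\zeta^2$. Chance nodes do not increase them. It remains to show that a strategic node adds $O(\zeta)$ to the first error and $O(\zeta^2)$ to the second.

**Step 1: Linearized incentives.** Put $\sigma=\zeta\theta/4$. Let $\bar a$ and $\bar b$ be the mean actions under $\pi$. Let $\nu$ be the law of $b$, let $\tilde\nu$ be the watcher's tilt of $\nu$, and let $\tilde b$ be the mean of $\tilde\nu$. Note that $e^{-\theta}\le\tilde\nu/\nu\le e^\theta$ on the support of $\nu$.

The best-response tables are
$$Q_{\rm w}(a,b)=(1-2\zeta)U_b+\zeta U_{-b}+\zeta\theta/2+\sigma ab,\qquad Q_{\rm m}(a,b)=\theta/2+y_b-\sigma ab,$$
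where $|y_b|\le\max_\pm|W_\pm-\theta/2|$. By the induction hypothesis, $|y_b|\le\sigma/4$ for large $L$.

If the watcher changes her mean action to $a'$, her objective changes by $\sigma(a'-\bar a)\tilde b+O(\zeta^2)$. The mover's objective at mean action $b'$ is
$$\frac\theta2+\frac{y_++y_-}2-\sigma a^\circ b'+O(\zeta^2),\qquad a^\circ:=\bar a-\frac{y_+-y_-}{2\sigma},\tag{6}$$
and $|a^\circ-\bar a|\le\frac14$. Both expansions use $\lambda\le\zeta^2$, together with the fact that a variable of range $O(\zeta)$ has entropic value within $O(\zeta^2)$ of its mean. Rigidity now gives
$$|\tilde b|-\bar a\tilde b=O(\zeta),\qquad|a^\circ|+a^\circ\bar b=O(\zeta).\tag{7}$$

**Step 2: Both players mix.** Suppose $\bar a>\frac12$. Then $a^\circ>\frac14$, so the second relation in (7) gives $1+\bar b=O(\zeta)$. Hence $1+\tilde b=O(\zeta)$, which contradicts the first relation. The case $\bar a<-\frac12$ is symmetric.

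So $|\bar a|\le\frac12$, and (7) gives $\tilde b=O(\zeta)$. It follows that $1-|\bar b|\ge e^{-\theta}/2$, and then (7) gives $a^\circ=O(\zeta)$.

**Step 3: Values.** By (6), $|W-\theta/2|\le\max_\pm|y_\pm|+O(\zeta^2)$.

For the watcher, let $U^\circ=-\log\sum_b\nu(b)e^{-Q_{\rm w}(\bar a,b)}$. Rigidity gives $U=U^\circ+O(\zeta^2)$. By the definition of the tilt,
$$\nu(b)=\tilde\nu(b)\,e^{Q_{\rm w}(\bar a,b)-U^\circ}=\tfrac12e^{U_b-U+O(\zeta)}.\tag{8}$$
Sum over $b$ and compare with the identity $\sum_b\frac12e^{v_b-v}=1$. This gives $|U-v|\le\max_b|U_b-v_b|+O(\zeta)$, which completes the proof of (5).

**Step 4: Probabilities.** By (5) and (8), play under $\pi$ moves to child $b$ with probability $\frac12e^{v_b-v}(1+O(L\zeta))$. Here $\frac12e^{v_b-v}$ is the probability of that edge under $P$. Under the watcher's tilt, the probability is $\frac12(1+O(\zeta))$.

Over at most $L$ nodes, the correction factors multiply to $1+O(1/L)\in[\frac12,2]$. The passing probability under $\pi$ is therefore at most $2\zeta^2e^{-\ell\gamma_2}$, which proves (b). For (c), count only the copy in which player $i$ is the watcher. It contributes at least $\frac14\zeta^2e^{-\ell\gamma_1}=e^{-\Gamma}$. ∎

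Let $S(\pi)$ be $\tau$ times the sum of $\mathrm{Gap}(\pi)$ over the two games. Let $\mathrm{hit}(\pi)$ be the probability that $\pi$ reaches $x_\star$. Below, $c>0$ denotes constants that depend only on $\theta$, $\kappa$ and $\eta$.

**Lemma 8 (The price of a sample).** Every Markov product policy satisfies $S(\pi)\ge s_1$ and $S(\pi)\ge s_2\,\mathrm{hit}(\pi)$, where
$$s_1=c\,e^{-\Gamma m}K^{-\bar D},\qquad s_2=c\min\big\{e^{m(\ell\gamma_2-\Gamma)}K^{-\bar D},\ e^{m\ell\gamma_3}\big\}.$$

*Proof.* Suppose first that blocks $1,\dots,j$ are rigid and block $j+1$ is not. Then some player $i$ has a local gap above $\zeta^2$ in block $j+1$. Every strategic edge has probability at least $\zeta$ under any actions. So that node is reached from its hub with probability at least $c$ under $\mathbb E_i^\dagger$. Lemmas 2 and 7 give
$$S(\pi)\ge c\,e^{-\Gamma j},\qquad\mathrm{hit}(\pi)\le e^{-j\ell\gamma_2-(m-j)\ell\gamma_3}.$$
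The first claim is immediate. The second holds because the logarithm of the ratio of these two bounds is affine in $j\in[0,m]$.

Suppose instead that all blocks are rigid. Then $\mathrm{hit}(\pi)\le e^{-m\ell\gamma_2}$. Player 1's local gaps at $x_\star$ in the two games sum to at least
$$2\lambda\log\cosh\frac{\theta\Delta}{2\lambda}\ge c\min\{\Delta,\Delta^2/\lambda\}\ge c\,K^{-\bar D}.$$
Lemmas 2 and 7 give $S(\pi)\ge c\,e^{-\Gamma m}K^{-\bar D}$, and both claims follow. ∎

### D.5 Proof of Theorem 2

Draw the signs $Z_1,Z_2,\dots$ for successive visits to $x_\star$ in advance, independently of all other randomness. Let $N=1+\lfloor1/(64\Delta^2)\rfloor$. The two laws of $(Z_1,\dots,Z_{N-1})$ have KL divergence at most $(N-1)\frac{64}3\Delta^2\le\frac13$. By Pinsker's inequality, their total variation distance is below $\frac12$.

Let $K'$ be the smaller of $K$ and the episode of the $N$-th visit to $x_\star$. Condition on $(Z_1,\dots,Z_{N-1})$. The law of $(K',\pi^1,\dots,\pi^{K'})$ is then the same in both games.

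Either $K'=K$ or there are $N$ visits by episode $K'$. So one of these events has conditional probability at least $\frac12$. The conditional expectation of $\sum_{k\le K'}\mathrm{hit}(\pi^k)$ equals that of the number of visits by episode $K'$. Lemma 8 therefore gives
$$\mathbb E\Big[\sum_{k\le K'}S(\pi^k)\ \Big|\ Z_1,\dots,Z_{N-1}\Big]\ge\tfrac12\min\{Ks_1,Ns_2\}.$$
Gaps are nonnegative, so we may integrate against the pointwise minimum of the two laws of the signs. This yields
$$\tau\big(\mathbb E_+\mathrm{reg}(K)+\mathbb E_-\mathrm{reg}(K)\big)\ge\tfrac14\min\{Ks_1,Ns_2\}.$$

By the choice of parameters, $e^{-\Gamma m}\ge K^{-r\gamma_1-\eta/2}$, $\ e^{m\ell\gamma_j}\ge cK^{r\gamma_j}$, and $N\ge K^{2D}/4$. Lemma 6 now gives
$$\min\{Ks_1,Ns_2\}\ge c\,K^{\min_j\Phi_j(r\gamma,D)-\eta/2}\ge c\,K^{\alpha(\theta,\kappa)-\eta}.\qquad∎$$

## E Proofs of the Corollaries

**Corollary 1.** The upper bound follows from Theorem 1 and the density of strictly admissible pairs.

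For the lower bound, take $H=\lfloor\log^2K\rfloor$, $\epsilon=K^\kappa\log K$ and $\tau=\theta/B$. For every $\theta'<\theta$, Theorem 2 applies with $\theta'$ once $K$ is large. The compact sets $\mathcal D(\theta')$ decrease to $\mathcal D(\theta)$ as $\theta'\uparrow\theta$, so $\alpha(\theta',\kappa)\to\alpha(\theta,\kappa)$. ∎

**Corollary 2.** *(a)* For a given $p$, the best choice of $q$ is the largest one, $q=1-p-\rho p/(1-p)$. This is nonnegative exactly when $p\le e^{-t}$. With $w=1/(1-p)$, the reciprocal of the objective is
$$1+(1+\rho)w-\rho w^2,\qquad1\le w\le1/(1-e^{-t}).\tag{9}$$
The vertex of this parabola is $w^*=(1+\rho)/(2\rho)$. It is at or below the left endpoint exactly when $\rho\ge1$, that is, when $e^t\ge\varphi^2$. It is at or above the right endpoint exactly when $e^{-2t}+e^{-t}\ge1$, that is, when $e^t\le\varphi$. These values of $t$ give $\theta=\sqrt5+4\log\varphi$ and $\theta=1+2\log\varphi$. Evaluating (9) in the three cases proves the claim.

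*(b)* Where $p+q\ge\frac12$, the objective equals
$$2\kappa-\frac{\kappa+(2\kappa-1)(1-p)}{1+q},$$
which is nondecreasing in both $p$ and $q$. Decreasing $p$ or $q$ preserves membership in $\mathcal D(\theta)$, so we may assume $p+q\le\frac12$. The objective is then $(1-p)/(1+q)\ge\frac12$.

If $\rho\le\frac12$, the pair $(\frac12,0)$ is admissible and attains $\frac12$. If $\rho>\frac12$, put $p_0=1/(1+2\rho)$.

- For $p\le p_0$, the best choice is $q=\frac12-p$, and the objective decreases in $p$.
- For $p\ge p_0$, formula (9) applies with $w>w^*$, so the objective increases in $p$.

The minimum is therefore at $p_0$, where it equals $4\rho/(6\rho+1)$. Finally, $\rho=\frac12$ corresponds to $t=\log2$ and $\theta=\frac32+\log4$.

*(c)* As $\theta\to\infty$, the sets $\mathcal D(\theta)$ decrease to $\{0\}\times[0,1]$. On that segment the minimum is attained at $q=\frac12$ or at $q=1$. ∎
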